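# MONOTONE BILEVEL EQUILIBRIUM PROBLEMS WITHOUT A BREGMAN DISTANCE: AN ALGORITHM AND A LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman methods measure strong monotonicity and Lipschitz continuity by the gradient of a convex function. We replace this gradient by a monotone operator $G$ that need not have a potential. Its cyclic sums over triangles are assumed to be at most $s$ times the sum of its monotonicity gaps along the sides. We work on a bounded closed convex subset of a reflexive Banach space, with bounded data and the usual convexity and continuity assumptions. For equilibrium problems with condition number $\kappa$ relative to $G$, we give a method that reaches relative accuracy $\varepsilon$ in $(2\kappa)^{O(s)}\log(2/\varepsilon)$ steps. Each step solves one auxiliary variational inequality for $G$. Conversely, for large $s$ and $\kappa\ge s^{10}$, there is a finite-dimensional $G$ for which every deterministic method needs $\kappa^{\Omega(s)}$ evaluations to reach relative accuracy below $1/s$. As applications, we solve bilevel problems by using such an upper-level operator in place of a Bregman distance, and we show that these operators are not uniformly equivalent to gradients.

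*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15, 90C33, 90C60.

*Keywords:* Bilevel equilibrium problem, Bregman distance, Lipschitz-type condition, linear convergence, oracle complexity.

## 1. Introduction

In what follows, $X$ is a real reflexive Banach space with dual $X^*$, and $C\subset X$ is nonempty, bounded, closed and convex. A bifunction is a map $g:C\times C\to\mathbb R$ that vanishes on the diagonal. Its equilibrium problem has the solution set
$$Sol(C,g)=\{x\in C:\ g(x,y)\ge0\ \ \forall y\in C\}.$$
Given a second bifunction $f$, the bilevel equilibrium problem [5] asks for
$$x^*\in Sol(C,g)\quad\text{with}\quad f(x^*,y)\ge0\quad\forall y\in Sol(C,g).\tag{1.1}$$

In Hilbert spaces, Moudafi [12] treated (1.1) by a proximal method, and Anh and Le Thi [1] by a subgradient extragradient method. Lotfikar, Zamani Eskandani and Kim [11] proposed a version of the latter for reflexive spaces, based on the Bregman distance $D_H(y,x)=H(y)-H(x)-\langle y-x,\nabla H(x)\rangle$. Their hypotheses imply, for $h=f$ and $h=g$,
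$$\begin{aligned}f(x,y)+f(y,x)&\le-\eta_0\big(D_H(x,y)+D_H(y,x)\big),\\ h(x,y)+h(y,z)&\ge h(x,z)-c_1D_H(y,x)-c_2D_H(z,y).\end{aligned}\tag{1.2}$$
For a single variational inequality, conditions of this kind allow a variant of Nemirovski's method [13] to reach accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps, where $\kappa$ is the relative condition number; see Cohen, Sidford and Tian [7].

The function $H$ is not part of problem (1.1), and it has to be found before these methods can be used. However, when $f(x,y)=\langle y-x,Gx\rangle$ for a monotone operator $G$, the problem has its own measure of distance,
$$\rho(x,y)=\langle x-y,Gx-Gy\rangle .$$
Eliminating $H$ from (1.2) leaves inequalities of the form
$$|h(x,y)+h(y,z)+h(z,x)|\le \ell\,\big(\rho(x,y)+\rho(y,z)+\rho(z,x)\big).\tag{1.3}$$
We write $\ell=s$ for $h=f$ and $\ell=L$ for $h=g$. This paper asks whether (1.3) alone suffices for an efficient method, and what is lost when there is no $H$.

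Iterations driven by an auxiliary operator go back to Dafermos [8] and Cohen [6]. Nonsymmetric kernels also appear in the work of Bùi and Combettes [4] and Giselsson [9]. In those analyses the kernel is controlled by a fixed Hilbert norm. The closest work is that of Vyas and Bullins [16], who replace $\nabla H$ by an operator and consider operators that are conservative up to an additive tolerance. Condition (1.3) requires no smallness of the circulation. Under it, simply substituting $G$ for $\nabla H$ in the extragradient method can fail for every step size (Section 5).

Under the regularity and boundedness assumptions of Section 2, we prove the following.

* If $g$ is $\mu$-strongly monotone relative to $\rho$ and $\kappa=L/\mu$, then a single-loop method converges linearly and needs $(2\kappa)^{O(s)}\log(2/\varepsilon)$ steps (Theorem 3.4). Neither the dimension nor the norm of $X$ enters this bound.
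* For large $s$ and $\kappa\ge s^{10}$, deterministic methods need $\kappa^{\Omega(s)}$ evaluations of $g$, in the worst case, to reach relative accuracy below $1/s$ (Theorem 3.7).
* Problem (1.1), with $f$ given by $G$ and $g$ merely monotone, can be solved to relative accuracy $\varepsilon\le1/s$ on both levels in $(2/\varepsilon)^{O(s)}$ steps. The approximations converge strongly if $G$ is uniformly monotone (Theorem 4.1).

Thus polynomial complexity survives without a Bregman distance, but its optimal degree grows linearly with $s$. We determine this degree up to absolute factors. In particular, for gradients we do not recover the degree one of [7].

Three classical ideas are used. Weighting the monotonicity inequalities between different iterates is the multiplier method of Zames and Falb [18]; see also [10]. The decomposition of an area into dyadic triangles is in the spirit of Young [17]. The lower bound uses a resisting oracle and a chain-like bilinear form, as in [14, 15].

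Section 2 contains the assumptions and auxiliary facts. Section 3 presents the algorithm, its analysis and the lower bound. Section 4 gives the applications, and Section 5 an example.

## 2. Preliminaries

We call a bifunction $h$ *regular* if it has the following properties:

(A1) $h(x,y)+h(y,x)\le0$ for all $x,y\in C$;

(A2) $h(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$;

(A3) $\limsup_{t\downarrow0}h(x+t(z-x),y)\le h(x,y)$ for all $x,y,z\in C$.

**Lemma 2.1.** ([2]) *If $h$ is a regular bifunction on a nonempty weakly compact convex set $C$, then $Sol(C,h)$ is nonempty, closed and convex. It coincides with $\{x\in C: h(y,x)\le0\ \forall y\in C\}$.*

Fix a monotone operator $G:C\to X^*$ and put
$$f(x,y)=\langle y-x,Gx\rangle,\qquad \rho(x,y)=-f(x,y)-f(y,x)\ge0 .$$
For any bifunction $h$, let $h^\circ(x,y,z)=h(x,y)+h(y,z)+h(z,x)$. We say that $h$ has *cyclic type* $\ell$ if $|h^\circ|\le\ell\rho^\circ$, which is (1.3). Taking $z=y$ gives
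$$|h(x,y)+h(y,x)|\le2\ell\rho(x,y).\tag{2.1}$$

**Assumptions on $f$:**

$(f_1)$ $G$ is monotone and hemicontinuous, and $|f|\le R$ on $C\times C$.

$(f_2)$ $f$ has cyclic type $s\ge1$.

**Assumptions on $g$:**

$(g_1)$ $g$ is regular, has cyclic type $L>0$, and $|g|\le LR$ on $C\times C$.

$(g_2)$ $g(x,y)+g(y,x)\le-\mu\rho(x,y)$ for all $x,y\in C$, where $0<\mu\le L$. We put $\kappa=L/\mu$.

**Remark 2.2.** (a) If $G=\nabla H$ with $H$ convex, then $f^\circ(x,y,z)=-D_H(y,x)-D_H(z,y)-D_H(x,z)$. So $(f_2)$ holds with $s=1$.

(b) Suppose that (1.2) holds and $h$ is monotone, and put $\ell=\max\{c_1,c_2\}/\eta_0$. Applying the second inequality of (1.2) to $(x,y,z)$ and to $(x,z,x)$ gives $h^\circ\ge-\ell\rho^\circ$. Monotonicity gives $h^\circ(x,y,z)\le-h^\circ(x,z,y)$. Hence $h$ has cyclic type $\ell$.

(c) An operator that is $\sigma$-angle-bounded in the sense of Brezis and Browder [3] satisfies $f^\circ(x,y,z)\le(\sigma-1)\rho(x,z)$. Since $f^\circ(x,y,z)+f^\circ(x,z,y)=-\rho^\circ(x,y,z)$, condition $(f_2)$ holds with $s=\max\{\sigma,1\}$.

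From now on, all constants implied by $O(\cdot)$ are absolute. The next lemma derives $(f_2)$ from a sector condition on the derivative.

**Lemma 2.3.** *Let $G$ be monotone, and either continuously differentiable, or continuous and piecewise linear with finitely many polyhedral pieces. Suppose that each derivative, respectively each linear piece, $G'$ satisfies*
$$|\langle e,G'd\rangle-\langle d,G'e\rangle|\le k\big(\langle d,G'd\rangle+\langle e,G'e\rangle\big)\qquad\forall d,e\in X.\tag{2.2}$$
*Then $f$ has cyclic type $O(1+k)$.*

*Proof.* Fix $x_0,x_1,x_2\in C$ and let $\Pi=\rho^\circ(x_0,x_1,x_2)$. For positive barycentric coordinates $\tau_i$, put $u=\sum\tau_ix_i$ and $\xi=\sum\tau_iGx_i$. Whenever $\sum c_j=0$, we have
$$\Big\langle\sum c_jx_j,\sum c_jGx_j\Big\rangle=-\sum_{j<l}c_jc_l\,\rho(x_j,x_l).$$
Hence $|\langle u-x_i,\xi-Gx_i\rangle|\le\Pi$. By monotonicity, $r_i:=\langle u-x_i,Gu-\xi\rangle\ge-\Pi$. Since $\sum\tau_ir_i=0$, it follows that $|r_i|\le\Pi/\tau_i$.

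In the variables $(\tau_1,\tau_2)$, consider the planar fields with components $V_i=\langle x_i-x_0,Gu\rangle$ and $W_i=\langle x_i-x_0,\xi\rangle$, $i=1,2$. Then $V_i-W_i=r_0-r_i$. The field $W$ is affine, with
$$0\le\operatorname{div}W\le\Pi,\qquad\operatorname{curl}W=2f^\circ(x_0,x_1,x_2)+\Pi .$$
Fix once and for all a smooth probability density $p$ with compact support in the open standard triangle. Integration by parts gives
$$\int p\operatorname{div}V=O(\Pi),\qquad\int p\operatorname{curl}V=\operatorname{curl}W+O(\Pi).$$
By (2.2), $|\operatorname{curl}V|\le k\operatorname{div}V$ almost everywhere, and the claim follows. □

A geometric random variable $Y$ with mean $m$ has $\mathbb P(Y=k)=m^k/(1+m)^{k+1}$ for $k=0,1,\dots$

**Lemma 2.4.** *Let $Y,Y'$ be independent geometric variables with means $m\ne m'$. If $\varphi:\mathbb Z\to\mathbb R$ is bounded and $\varphi(0)=0$, then*
$$\mathbb E\varphi(Y+Y')=\frac{m\,\mathbb E\varphi(Y)-m'\,\mathbb E\varphi(Y')}{m-m'},\qquad\mathbb E\varphi(Y-Y')=\frac{(1+m)\mathbb E\varphi(Y)+(1+m')\mathbb E\varphi(-Y')}{1+m+m'},$$
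$$\mathbb E\varphi(1+Y)=\frac{1+m}{m}\,\mathbb E\varphi(Y),\qquad\mathbb E\varphi(1-Y)=\frac{\varphi(1)+m\,\mathbb E\varphi(-Y)}{1+m}.$$

*Proof.* The first identity follows by partial fractions from $\mathbb Ez^Y=(1+m(1-z))^{-1}$. Summing a geometric series gives $\mathbb P(Y-Y'=k)=\frac{1+m}{1+m+m'}\mathbb P(Y=k)$ for $k\ge0$. This and its symmetric counterpart prove the second identity. The last two follow from $\mathbb P(Y=k+1)=\frac m{1+m}\mathbb P(Y=k)$. □

## 3. Main results

### 3.1. The algorithm and its convergence

Assume $(f_1)$, $(f_2)$, $(g_1)$ and $(g_2)$. The number $c\in(0,1/4]$ below is an absolute constant, which is fixed in the proof of Theorem 3.4. Until then, implied constants do not depend on $c$.

**Algorithm A.**

**Initialization.** Put $a=c/s$ and $\lambda=c/L$. Let $n$ be the least even integer with $2^{-an}\le\lambda\mu$. Put $I=\{1,3,\dots,n-1\}$ and $\gamma_i=a2^{-ai}$ for $i\in I$. Take $x_0\in C$, and set $\xi^i_0=Gx_0$ for $i\in I$ and $t=1$.

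**Step 1.** Find $x_t\in C$ such that, for all $y\in C$,
$$\sum_{i\in I}\frac{2^i\gamma_i}{1+2^i}\big\langle y-x_t,\,Gx_t-\xi^i_{t-1}\big\rangle+\lambda\big(g(x_{t-1},y)-g(x_{t-1},x_t)\big)\ge0 .$$

**Step 2.** Set $\xi^i_t=(Gx_t+2^i\xi^i_{t-1})/(1+2^i)$ for $i\in I$. Increase $t$ by one and return to Step 1.

Step 1 is the equilibrium problem of a regular bifunction $\gamma f(x,y)+\psi(y)-\psi(x)$, where $\gamma>0$ and $\psi$ is convex and lower semicontinuous. It is therefore solvable by Lemma 2.1. For $G=\nabla H$ it is an ordinary Bregman proximal step. The method stores $O(s\log2\kappa)$ dual vectors. Their weights imitate a fractional time derivative of order $a$.

We now fix the notation for the analysis. Dividing $g$ by $L$, we may assume that $L=1$. Put $K=2^n$, so that
$$\max\{4,s\}\le(\kappa/c)^{s/c}\le K\le4(\kappa/c)^{s/c}.\tag{3.1}$$
Fix $x^*\in Sol(C,g)$ and replace $G$ by $G-Gx^*$. This does not change $\rho$, $f^\circ$ or the iterates. Afterwards $|f|\le3R$, $f(x^*,\cdot)=0$ and $f(x,x^*)=-\rho(x,x^*)$. Put
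$$q(x)=\rho(x,x^*)+g(x^*,x)/\mu\ge0 .$$
By $(g_2)$, $g(x,x^*)\le-\mu q(x)$. Also $0\le g(x^*,x)\le q(x)$ and, by (2.1), $|g(x,x^*)|\le2q(x)$. Let $\ell_f=s$ and $\ell_g=\ell_\rho=1$. The cyclic inequality for $(x^*,x,y)$ now yields
$$|h(x,y)|\le3\ell_h\big(\rho(x,y)+q(x)+q(y)\big),\qquad h\in\{f,g,\rho\}.\tag{3.2}$$

Set $x_t=x_0$ for $t\le0$. For $0\le i\le n$, let $Y_i$ be independent geometric variables with means $2^i$. Step 2 says that $\xi_t^i=\mathbb E\,Gx_{t-Y_i}$. Thus Step 1 states that, for $t\ge1$ and $y\in C$,
$$\Lambda_t(y):=\sum_{i\in I}\gamma_i\,\mathbb E\big[f(x_t,y)-f(x_{t-Y_i},y)+f(x_{t-Y_i},x_t)\big]+\lambda\big(g(x_{t-1},y)-g(x_{t-1},x_t)\big)\ge0 .\tag{3.3}$$
For $t\le0$ we have $\Lambda_t(y)=\lambda g(x_0,y)\ge-R$.

For even $j\le n$, we have $\sum_{i\in I,\,i>j}\gamma_i=\frac{a}{2^a-2^{-a}}(2^{-aj}-2^{-an})$, and the fraction lies in $[\frac12,1]$. Hence
$$\sum_{i\in I}\gamma_i\le1,\qquad\lambda\mu+\sum_{i\in I,\,i>j}\gamma_i\ge\tfrac12\,2^{-aj}.\tag{3.4}$$

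Fix an integer $T\ge0$ and $0<\eta\le1/(16K)$, and put $\chi_t=e^{-\eta|t-T|}$. For a bounded bifunction $h$ and an integer $k$, define
$$h[k]=\sum_{t\in\mathbb Z}\chi_{\min\{t,t+k\}}\,h(x_t,x_{t+k}).$$
If the argument $k$ is random, $h[k]$ denotes the expectation of this quantity. The weights are symmetric in the two times, so
$$\rho[k]=\rho[-k],\qquad f[k]+f[-k]=-\rho[k],\qquad-2\rho[k]\le g[k]+g[-k]\le-\mu\rho[k].\tag{3.5}$$
Finally, put
$$P_i=\rho[Y_i],\qquad\|h\|_i=\max\{|h[Y_i]|,|h[-Y_i]|\},\qquad Q=\sum_t\chi_tq(x_t),\qquad\omega_i=2^{-(a+1/2)i},$$
$$\mathcal D=\sum_{i=0}^n\omega_iP_i+\omega_nQ,\qquad\mathcal E=P_n+Q,\qquad\theta=\eta K^4\mathcal E+R\eta^{-1}e^{-\eta T}.$$
All these quantities are finite. The first lemma controls the effect of shifting the weights.

**Lemma 3.1.** *Let $Z=Y_j$ with $j\le n$. Let $Y=1$, or $Y=Y_i$ with $i<n$ and $i\ne j$. Let $U,V$ be two entries of one of the triples $(-Y,0,Z)$ and $(Z-Y,Z,0)$. Then*
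$$\mathbb E\sum_t\chi_t\,h(x_{t+U},x_{t+V})=h[V-U]+O(\theta),\qquad h\in\{f,g,\rho\}.$$

*Proof.* Put $d=|\min\{U,V\}|$ and $l=|V-U|$. For fixed values of $U$ and $V$, inequality (3.2) shows that the two sums differ by at most
$$3s\,(e^{\eta d}-1)\big(\rho[l]+2e^{\eta l}Q\big).$$
Inspection of the six pairs gives $l+d/2\le Z+3Y/2$.

Let $r=K/(K+1)$. Then $\mathbb P(Z\ge u)\le r^u$ for all real $u$. Moreover, $r^{-3/2}\le1+1.6/K$ and $\mathbb EY\le K/2$, so the generating function gives $\mathbb Er^{-3Y/2}\le5$. Consequently
$$\mathbb P(d=u,\ l=k)\le5r^{k+u/2}.$$
Since $r\le e^{-1/(2K)}$ and $\eta\le1/(16K)$, we have
$$\sum_{u\ge0}(e^{\eta u}-1)r^{u/2}=O(\eta K^2),\qquad\sum_{k\ge0}r^k\big(\rho[k]+2e^{\eta k}Q\big)=O(K\mathcal E).$$
As $s\le K$, the expected difference is $O(\eta K^4\mathcal E)$. □

The next lemma uses the cyclic inequalities, but not the iteration.

**Lemma 3.2.** *For $h\in\{f,g\}$ we have $\sum_{i=0}^n\omega_i\|h\|_i=O(\ell_h(\mathcal D+\theta))$. Moreover, $g[1]=O(\mathcal D+\theta)$.*

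*Proof.* Let $i<n$, $m=2^i$, $Y=Y_i$ and $Z=Y_{i+1}$. Apply the cyclic inequality to $(x_{t+Z-Y},x_{t+Z},x_t)$, multiply by $\chi_t$, sum over $t$ and take expectations. Lemma 2.4 gives $\rho[Z-Y]\le P_i+P_{i+1}$, so Lemma 3.1 yields
$$h[Y]+h[-Z]+h[Z-Y]=O\big(\ell_h(P_i+P_{i+1}+\theta)\big).$$
By Lemma 2.4 and (3.5), the left side equals
$$\frac m{1+3m}\big(2h[Y]-h[Z]\big)+O(P_i+P_{i+1}).$$
Using (3.5) once more, we obtain
$$\|h\|_i\le\tfrac12\|h\|_{i+1}+O\big(\ell_h(P_i+P_{i+1}+\theta)\big).$$
Multiply by $\omega_i$ and sum over $i<n$. Since $\frac12\omega_i\le2^{-1/4}\omega_{i+1}$, the terms $\|h\|_{i+1}$ can be absorbed on the left. The remaining term satisfies $\omega_n\|h\|_n=O(\ell_h\omega_n\mathcal E)=O(\ell_h\mathcal D)$ by (3.2). This proves the first claim.

The same procedure applied to $(x_{t-1},x_t,x_{t+Y_0})$ gives
$$\big|g[1]+g[Y_0]+2g[-Y_0]\big|\le\rho[1]+3P_0+O(\theta).$$
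Since $\rho[1]\le4P_0$, the second claim follows from the first. □

The iteration gives an estimate in the opposite direction, with small coefficients.

**Lemma 3.3.** *We have*
$$\mathcal D=O\Big(a\sum_{i=0}^n\omega_i\|f\|_i+\lambda\sum_{i=0}^n\omega_i\|g\|_i+\lambda|g[1]|+\theta\Big).$$

*Proof.* Let $j\le n$ be even, $Z=Y_j$ and $m=2^j$. Since $\sum_{t\le0}\chi_t\le2\eta^{-1}e^{-\eta T}$, inequality (3.3) implies
$$\mathbb E\sum_t\chi_t\big(\Lambda_t(x_{t+Z})+\Lambda_{t+Z}(x_t)\big)\ge-4\theta .$$
By Lemma 3.1, this becomes
$$0\le\sum_{i\in I}\gamma_ib_{ij}+\lambda\big(g[1+Z]+g[1-Z]-2g[1]\big)+O(\theta),\tag{3.6}$$
where
$$b_{ij}=f[Z]+f[-Z]-f[Y_i+Z]-f[Y_i-Z]+2f[Y_i].$$
Put $m'=2^i$, which differs from $m$ because $i$ is odd. Lemma 2.4 gives
$$b_{ij}=\frac{m'}{m'-m}f[Z]+\frac{m'}{1+m+m'}f[-Z]+\Big(\frac m{1+m+m'}-\frac m{m'-m}\Big)f[Y_i].$$
If $i>j$, the first two coefficients are within $2m/m'$ of $1$, and the third has modulus at most $2m/m'$. If $i<j$, the first two have modulus at most $2m'/m$, and the third has modulus at most $3$. Therefore, by (3.5),
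$$b_{ij}\le-\mathbf 1_{\{i>j\}}P_j+4\cdot2^{-|i-j|}\|f\|_j+3\min\{1,2^{j-i}\}\|f\|_i .$$
Lemma 2.4 and (3.5) also give
$$g[1+Z]+g[1-Z]-2g[1]\le-\mu P_j+2^{1-j}\|g\|_j+2|g[1]| .$$

Insert these bounds in (3.6), use (3.4), multiply by $2^{-j/2}$ and sum over even $j$. We have
$$\sum_{i\in I}\gamma_i2^{-|i-j|}=O(a2^{-aj}),\qquad\sum_{j\ge0}2^{-j/2}\min\{1,2^{j-i}\}=O(2^{-i/2}).$$
It follows that $\sum_{j\text{ even}}\omega_jP_j$ satisfies the asserted bound. Comparing the distributions of $Y_i$ and $Y_{i+1}$ gives $P_i\le2P_{i+1}$, so the odd terms satisfy it as well.

It remains to bound $\omega_nQ$. By (3.3), $\sum_t\chi_t\Lambda_t(x^*)\ge-2\theta$. In this sum, the differences $f(x_t,x^*)-f(x_{t-Y_i},x^*)$ contribute $O(\eta KQ)$, while
$$\sum_t\chi_tg(x_{t-1},x^*)\le-\mu e^{-\eta}Q .$$
Applying Lemma 3.1 to the other terms, we get
$$\tfrac12\lambda\mu Q\le\sum_{i\in I}\gamma_i\|f\|_i+\lambda|g[1]|+O(\theta).$$
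Multiplying by $2^{-n/2}$ and using $\lambda\mu\ge2^{-an}$ completes the proof. □

**Theorem 3.4.** *There are absolute constants $c\in(0,1/4]$ and $A_0$ with the following property. Assume $(f_1)$, $(f_2)$, $(g_1)$, $(g_2)$, and put $\Gamma=(2\kappa)^{A_0s}$. For every $x^*\in Sol(C,g)$ and $T\ge1$, the iterates of Algorithm A and their averages $\bar x_T=\frac1T\sum_{t=0}^{T-1}x_t$ satisfy*
$$\rho(x_T,x^*)\le\Gamma R\,e^{-T/\Gamma},\qquad\sup_{y\in C}g(y,\bar x_T)\le\frac{\Gamma LR}{T}.$$

*Proof.* With $L=1$ we have $as=\lambda=c$. Lemmas 3.2 and 3.3 therefore give $\mathcal D\le A(c\mathcal D+\theta)$ with an absolute constant $A\ge4$. Fix $c=1/(2A)$. Since $\omega_n\ge1/K$,
$$\mathcal E\le K\mathcal D\le2AK\theta=2A\eta K^5\mathcal E+2AKR\eta^{-1}e^{-\eta T}.$$
Choose $\eta=1/(4AK^5)$. As $\chi_T=1$, we obtain, for every $T\ge0$,
$$q(x_T)+\mathbb E\rho(x_T,x_{T+Y_n})\le\mathcal E\le R\eta^{-2}e^{-\eta T}.\tag{3.7}$$

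Next, let $Y=1$ or $Y=Y_i$ with $i\in I$. Then $\mathbb P(Y=k)\le2K\,\mathbb P(Y_n=k)$ for all $k$. Hence, for $h\in\{f,g\}$,
$$\sum_{t\ge1}\mathbb E|h(x_{t-Y},x_t)|=O(K^2\eta^{-3}R).$$
Indeed, the at most $Y$ terms with $t<Y$ are each at most $3R$, and the others are estimated by (3.2) and (3.7). By telescoping, we also have
$$\sum_{t=1}^T\big(f(x_t,y)-f(x_{t-Y},y)\big)\le6RY .$$
Summing (3.3) over $1\le t\le T$ thus gives
$$-\lambda\sum_{t=0}^{T-1}g(x_t,y)\le O(K^2\eta^{-3}R).$$
By convexity and monotonicity, $Tg(y,\bar x_T)\le-\sum_{t=0}^{T-1}g(x_t,y)$. Both assertions now follow from (3.1) and (3.7), if $A_0$ is large enough. □

### 3.2. The lower bound

A *deterministic method* knows $C$, $G$ and all the constants, and may perform arbitrary computations with them. It learns about $g$ only through *evaluations*: it selects $x\in C$ and receives the whole function $g(x,\cdot)$. At the end it returns a point $\hat x\in C$. Algorithm A makes one evaluation per step.

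Let $0<b\le1$ and $N=2^J$ with $J\ge1$, and put $\delta=1/(32(N+1)^3)$. Let $\mathcal T$ be the rooted tree of depth $N$ in which every non-leaf has $\lceil N/\delta^2\rceil$ children. Let $X=\mathbb R^{\mathcal T}$, with the Euclidean norm and unit vectors $\mathbf e_v$. Let $C$ be the convex hull of the indicators $\mathbf 1_\pi$ of the root-to-leaf paths $\pi$. Each $x\in C$ is nonnegative, equals $1$ at the root, is nonincreasing along paths, and satisfies $\|x\|^2\le N+1$.

For $0\le i\le J$, let $V_i$ be the set of vertices whose depth is divisible by $2^i$. For a non-leaf $v\in V_i$, let $D_i(v)$ be the set of its descendants $2^i$ levels below. Define
$$G=\sum_{i=0}^J2^{bi}G_i,\qquad(G_ix)_v=\begin{cases}x_v-\max_{u\in D_i(v)}x_u,&v\in V_i\text{ not a leaf},\\ x_v,&v\text{ a leaf},\\ 0,&v\notin V_i.\end{cases}$$

The map $G$ is continuous and piecewise linear. Each linear piece $G^\sigma$ is obtained by replacing every maximum by the value at a selected vertex $\sigma_i(v)\in D_i(v)$. Fix such a selection. For a scalar or vector function $p$ on $\mathcal T$ and $u\in V_i$, put
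$$\partial_ip(u)=\begin{cases}p_u-p_v,&\text{if }u=\sigma_i(v)\text{ for some }v,\\ p_u,&\text{otherwise},\end{cases}\qquad S_i(p)=\sum_{u\in V_i}|\partial_ip(u)|^2 .$$
Expanding the squares gives $\langle d,G_i^\sigma d\rangle=\frac12S_i(d)+\frac12\sum_{v\text{ leaf}}d_v^2$. Therefore
$$\langle d,G^\sigma d\rangle\ge\frac12\sum_{i=0}^J2^{bi}S_i(d).\tag{3.8}$$
Integration along the segment $[x,y]$ shows that $\rho(x,y)$ is a convex combination of the numbers $\langle x-y,G^\sigma(x-y)\rangle$. We shall also use $1-2^{-b}\ge b/2$.

**Lemma 3.5.** *The operator $G$ satisfies $(f_1)$ with $R=2N^b/b$, and $(f_2)$ with $s=A_1/b$, where $A_1\ge16$ is an absolute constant. For $x,y\in C$ and every leaf $v$,*
$$\rho(x,y)\ge\frac{\|x-y\|^2}{2(N+1)^2},\qquad\rho(x,y)\ge\frac{N^b}2(x_v-y_v)^2 .\tag{3.9}$$

*Proof.* The map $\sigma_0$ splits $\mathcal T$ into chains of at most $N+1$ vertices. On each chain, the values of $d$ are partial sums of $\partial_0d$. Hence $\|d\|^2\le(N+1)^2S_0(d)$. If $d$ vanishes at the root, then $\partial_Jd(v)=d_v$ at every leaf. Thus (3.8) gives (3.9), and in particular $G$ is monotone.

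For $x\in C$ and $u\in D_i(v)$, we have $0\le(G_ix)_v\le x_v-x_u$. Telescoping along a path gives $0\le\langle\mathbf 1_\pi,G_ix\rangle\le1$. Hence $|f|\le\sum_i2^{bi}\le R$.

It remains to verify (2.2). Given $d,e\in X$, put $p_v=(d_v,e_v)\in\mathbb R^2$, and let $\wedge$ denote the determinant. Then
$$\langle e,G_i^\sigma d\rangle-\langle d,G_i^\sigma e\rangle=\Omega_i:=\sum_{v\in V_i\text{ not a leaf}}p_v\wedge p_{\sigma_i(v)}.$$
We use the identity
$$p\wedge p'+p'\wedge p''=p\wedge p''+(p'-p)\wedge(p''-p').\tag{3.10}$$

Let $i<J$. For a non-leaf $v\in V_{i+1}$, put $u=\sigma_i(v)$, $w'=\sigma_i(u)$ and $w=\sigma_{i+1}(v)$. By (3.10), the terms of $\Omega_i-\Omega_{i+1}$ indexed by $\{v\}\cup D_i(v)$ add up to
$$\sum_{u'\in D_i(v)}\partial_ip(u')\wedge\partial_ip(\sigma_i(u'))+p_v\wedge(p_{w'}-p_w).\tag{3.11}$$
The last term vanishes if $w=w'$. Otherwise it equals
$$\big(\partial_{i+1}p(w')-\partial_ip(w')-\partial_ip(u)\big)\wedge\big(\partial_{i+1}p(w')-\partial_{i+1}p(w)\big).$$
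Let $Z_v$ be the part of $S_i(p)+S_{i+1}(p)$ indexed by $D_i(v)\cup D_{i+1}(v)$. In both cases, (3.11) has modulus at most $(\frac12+\sqrt6)Z_v\le3Z_v$. These index sets are disjoint for different $v$, so
$$|\Omega_i-\Omega_{i+1}|\le3\big(S_i(p)+S_{i+1}(p)\big).$$
Also $|\Omega_J|\le\frac12S_J(p)$. It follows that $|\Omega_i|\le6\sum_{k\ge i}S_k(p)$. By (3.8),
$$\Big|\sum_i2^{bi}\Omega_i\Big|\le\frac{12}b\sum_k2^{bk}S_k(p)\le\frac{24}b\big(\langle d,G^\sigma d\rangle+\langle e,G^\sigma e\rangle\big).$$
Lemma 2.3 completes the proof. □

For a root-to-leaf path $\pi=(v_0,\dots,v_N)$, define the antisymmetric bilinear form
$$g_\pi(x,y)=\sum_{j=0}^{N-1}\big(x_{v_{j+1}}y_{v_j}-x_{v_j}y_{v_{j+1}}\big).$$
The next lemma shows that $\rho$ controls all these forms at once.

**Lemma 3.6.** *For every path $\pi$ and all $x,y,z\in C$,*
$$|g_\pi(y-x,z-y)|\le256\,b^{-3}\sqrt{\rho(x,y)\rho(y,z)} .$$

*Proof.* Let $d$ vanish at the root. Let $I_i(d)$ be the Euclidean norm of the sequence of increments of $d$ between consecutive vertices of $\pi\cap V_i$. Fix any selection $\sigma$.

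Let $i<J$, and let $v,u,w$ be consecutive in $\pi\cap V_i$, with $v\in V_{i+1}$. One of the increments $d_u-d_v$ and $d_w-d_u$ has modulus at most $|\partial_id(u)|+|\partial_id(w)|$. This is clear if $u=\sigma_i(v)$ or $w=\sigma_i(u)$. Otherwise it follows from $d_w-d_u=\partial_id(w)-\partial_id(u)$.

The two increments add up to $d_w-d_v$, so Minkowski's inequality gives
$$I_i(d)\le I_{i+1}(d)+2\sqrt{S_i(d)} .$$
Since $I_J(d)\le\sqrt{S_J(d)}$, inequality (3.8) implies
$$I_i(d)^2\le\Big(2\sum_{k\ge i}\sqrt{S_k(d)}\Big)^2\le128\,b^{-2}2^{-bi}\langle d,G^\sigma d\rangle .$$
This holds for every $\sigma$. Hence $I_i(y-x)^2\le128\,b^{-2}2^{-bi}\rho(x,y)$.

Finally, if $d$ and $e$ vanish at the root, repeated use of (3.10) along $\pi$ and the Cauchy–Schwarz inequality give
$$|g_\pi(d,e)|\le\sum_{i<J}I_i(d)I_i(e).$$
Summing the geometric series proves the lemma. □

**Theorem 3.7.** *There is an absolute constant $s_0$ such that the following statements hold for every $s\ge s_0$. In both, $C$ is a polytope in a Euclidean space, and $G$ is a strongly monotone piecewise linear operator satisfying $(f_1)$ and $(f_2)$.*

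(i) *For every $\kappa\ge s^{10}$ there are $C,G,R,\mu$ and $L=\kappa\mu$ with this property. For every deterministic method making at most $\kappa^{s/(4A_1)}$ evaluations, there is a $g$ satisfying $(g_1)$ and $(g_2)$ whose solution $x^*$ obeys*
$$\rho(\hat x,x^*)\ge R/s .$$

(ii) *For every integer $k\ge1$ there are $C,G,R,L$ with this property. For every deterministic method making at most $k$ evaluations, there is a $g$ satisfying $(g_1)$ with*
$$\sup_{y\in C}g(y,\hat x)\ge s^{-5}k^{-A_1/s}LR .$$

*Proof.* Put $s_0=16(129+A_1)$ and use the construction above with $b=A_1/s$. The depth $N$ is chosen at the end. Put $\mu=1/(8R)$ and $L_0=(129+A_1)b^{-3}$. Then
$$L_0/\mu=8L_0R\le s^5N^b .\tag{3.12}$$

We shall choose a path $\pi=(v_0,\dots,v_N)$ and vectors $u_j$ with $u_0=\mathbf e_{v_0}$, $\|u_j\|\le1$ and $\|u_j-\mathbf e_{v_j}\|\le\delta$. Define
$$g_0(x,y)=\sum_{j=0}^{N-1}\big(\langle x,u_{j+1}\rangle\langle y,u_j\rangle-\langle x,u_j\rangle\langle y,u_{j+1}\rangle\big).$$
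We take $g=g_0+\mu f$ in (i), and $g=g_0$ in (ii). For all $d,e\in X$,
$$|g_0(d,e)-g_\pi(d,e)|\le4N\delta\|d\|\|e\|\le\frac{\|d\|\|e\|}{8(N+1)^2}.\tag{3.13}$$
In particular, $|g_0-g_\pi|\le1/8$ on $C\times C$.

Since $g_0^\circ(x,y,z)=g_0(y-x,z-y)$, Lemma 3.6, (3.9) and (3.13) show that $g_0$ has cyclic type $129b^{-3}$. As $\mu s\le A_1$, both choices of $g$ have cyclic type $L_0$. Points of $C$ decrease along $\pi$ and take values in $[0,1]$, so $|g_\pi|\le2$ and $|g|\le3\le L_0R$. Both choices of $g$ are regular, so $(g_1)$ holds for every $L\ge L_0$. In case (i), $(g_2)$ holds as well.

Consider a method making at most $N-1$ evaluations. By adding unused ones, we may assume that it evaluates at $z_1,\dots,z_{N-1}$ and returns $z_N=\hat x$. When $z_j$ has been produced, let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}\{z_1,\dots,z_j\}$. Since $\sum_v\|\Pi_j\mathbf e_v\|^2\le N$, some child $v_j$ of $v_{j-1}$ has $\|\Pi_j\mathbf e_{v_j}\|\le\delta$. Put
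$$u_j=\mathbf e_{v_j}-\Pi_j\mathbf e_{v_j}.$$
This rule ensures that $\langle z_j,u_l\rangle=0$ for all $l\ge j$. Hence $g(z_j,\cdot)$ is determined by $u_0,\dots,u_j$, and can be returned before the later vectors are chosen. All answers agree with the final $g$. Moreover,
$$\hat x_{v_N}=\langle\hat x,\mathbf e_{v_N}-u_N\rangle\le\tfrac18,\qquad g_\pi(x,\mathbf 1_\pi)=x_{v_N}-1\quad\forall x\in C .$$

**Case (i).** Let $N$ be the largest power of two not exceeding $\kappa^{1/(2b)}$. Then $N-1\ge\kappa^{1/(4b)}=\kappa^{s/(4A_1)}$, and (3.12) gives $L=\kappa\mu\ge L_0$. The solution $x^*$ satisfies
$$0\le g(x^*,\mathbf 1_\pi)\le x^*_{v_N}-1+\tfrac18+\tfrac18 .$$
Thus $x^*_{v_N}-\hat x_{v_N}\ge1/2$. By (3.9),
$$\rho(\hat x,x^*)\ge N^b/8=bR/16\ge R/s .$$

**Case (ii).** Let $N$ be the power of two with $k<N\le2k$, and put $L=L_0$. Then
$$g(\mathbf 1_\pi,\hat x)\ge1-\hat x_{v_N}-\tfrac18\ge\tfrac34 .$$
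On the other hand, (3.12) gives $s^{-5}k^{-b}LR\le1/4$. □

**Remark 3.8.** For $s\ge s_0$ and $\kappa\ge s^{10}$, Theorems 3.4 and 3.7 show that the worst-case number of evaluations needed by a deterministic method to ensure $\rho(\hat x,x^*)<R/s$ is $\kappa^{\Theta(s)}$. The worst case is taken over all dimensions.

## 4. Applications

We first return to the bilevel problem (1.1). The upper-level operator serves as $G$, and the lower level need not be strongly monotone.

**Theorem 4.1.** *Assume $(f_1)$, $(f_2)$ and $(g_1)$. For $0<\varepsilon\le1/s$, put*
$$\beta=\varepsilon L/2,\qquad\Gamma=(8/\varepsilon)^{A_0s},\qquad T=\lceil4\Gamma^2/\varepsilon^2\rceil .$$
*Run $T$ steps of Algorithm A on $g+\beta f$, with the constants $2L$ and $\beta$ in place of $L$ and $\mu$. Write $z_\varepsilon=x_T$ and $\bar z_\varepsilon=\bar x_T$. Then*
$$\sup_{y\in C}g(y,\bar z_\varepsilon)\le\varepsilon LR,\qquad\sup_{y\in Sol(C,g)}f(y,\bar z_\varepsilon)\le\varepsilon R .\tag{4.1}$$
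*Suppose in addition that $\rho(x,y)\ge\phi(\|x-y\|)$, where $\phi$ is nondecreasing and positive on $(0,\infty)$. Then (1.1) has a unique solution $x^*$, and $\|z_\varepsilon-x^*\|\to0$ as $\varepsilon\to0$.*

*Proof.* Since $\beta s\le L$, the bifunction $g+\beta f$ satisfies $(g_1)$ and $(g_2)$ with the stated constants. Its condition number is $4/\varepsilon$. Let $p_\varepsilon\in Sol(C,g+\beta f)$. Theorem 3.4 gives
$$\rho(z_\varepsilon,p_\varepsilon)\le\varepsilon^2R/4,\qquad g(y,\bar z_\varepsilon)+\beta f(y,\bar z_\varepsilon)\le\varepsilon^2LR/2\quad\forall y\in C .$$
The first bound in (4.1) follows from $|f|\le R$. The second follows because $g(y,\bar z_\varepsilon)\ge0$ for $y\in Sol(C,g)$.

Lemma 2.1, applied to $f$ on $Sol(C,g)$, gives a solution $x^*$ of (1.1). Under the additional assumption it is unique. Since $g(p_\varepsilon,x^*)\le0$, the definition of $p_\varepsilon$ gives $f(p_\varepsilon,x^*)\ge0$. Hence
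$$\rho(p_\varepsilon,x^*)\le-f(x^*,p_\varepsilon).$$
Also $g(y,p_\varepsilon)\le-g(p_\varepsilon,y)\le\beta R$ for all $y\in C$. By (A2) and Lemma 2.1, every weak cluster point of $p_\varepsilon$ as $\varepsilon\to0$ lies in $Sol(C,g)$. The function $f(x^*,\cdot)$ is weakly continuous and nonnegative on that set. By weak compactness, $\rho(p_\varepsilon,x^*)\to0$. Thus both $\|p_\varepsilon-x^*\|$ and $\|z_\varepsilon-p_\varepsilon\|$ tend to zero. □

The number of steps in Theorem 4.1 is $(2/\varepsilon)^{O(s)}$. By Theorem 3.7(ii), for $s\ge s_0$ the exponent of $1/\varepsilon$ must be at least $s/A_1$ for any deterministic method, even if only the first inequality in (4.1) is required.

The next result shows that Theorem 3.4 cannot be obtained by passing to an equivalent Bregman distance.

**Corollary 4.2.** *Let $s'\ge1$, $M\ge1$ and $s\ge s_0$, with $s>4A_0A_1s'$. There is a strongly monotone piecewise linear operator $G$ on a polytope $C$, satisfying $(f_1)$ and $(f_2)$, with the following property. No monotone hemicontinuous operator $\tilde G$ that satisfies $(f_2)$ with constant $s'$, relative to its own distance $\tilde\rho$, obeys*
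$$\rho\le\tilde\rho\le M\rho\quad\text{on }C\times C .$$
*In particular, no differentiable convex function $H$ on a neighborhood of $C$ satisfies*
$$\rho(x,y)\le D_H(x,y)+D_H(y,x)\le M\rho(x,y)\qquad\forall x,y\in C .$$

*Proof.* Take $G$ from Theorem 3.7(i), with $\kappa$ large, and suppose that $\tilde G$ exists. We may assume that $\tilde Gx_0=0$ at some $x_0\in C$. The cyclic inequality for $(x_0,x,y)$ then gives $|\langle y-x,\tilde Gx\rangle|\le12s'MR$.

Relative to $\tilde\rho$, each bifunction $g$ in Theorem 3.7(i) has cyclic type $L$ and is $(\mu/M)$-strongly monotone. Put $\tilde\Gamma=(2M\kappa)^{A_0s'}$. By Theorem 3.4, Algorithm A with $\tilde G$ in place of $G$ reaches $\rho(x_T,x^*)<R/s$ after
$$T=\big\lceil\tilde\Gamma\log(24ss'M\tilde\Gamma)\big\rceil$$
evaluations. For large $\kappa$, this is less than $\kappa^{s/(4A_1)}$, a contradiction. The last assertion follows from Remark 2.2(a). □

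## 5. An example

The following example shows why Algorithm A differs from the usual extragradient scheme.

**Example 5.1.** Identify $\mathbb R^2$ with $\mathbb C$ and let $C$ be the closed unit disc. Put
$$Gx=(1+\mathrm i)x,\qquad Fx=(\tfrac14-\mathrm i)x,\qquad g(x,y)=\langle y-x,Fx\rangle .$$
Then $\rho(x,y)=|x-y|^2$. All our assumptions hold with $s=L=1$, $\mu=1/4$ and $R=3$, and $Sol(C,g)=\{0\}$.

Replace $\nabla H$ by $G$ in the Bregman extragradient method with step size $\lambda>0$. Near $0$ the constraint is inactive, and the scheme reads
$$Gy_t=Gx_t-\lambda Fx_t,\qquad Gx_{t+1}=Gx_t-\lambda Fy_t .$$
Hence $x_{t+1}=(1+w+w^2)x_t$, where $w=\lambda(3+5\mathrm i)/8$. Write $w=re^{\mathrm i\varphi}$. Then $\cos\varphi>0$ and $\cos2\varphi=-8/17$, so
$$|1+w+w^2|^2=1+2(r+r^3)\cos\varphi+\frac{r^2}{17}+r^4>1 .$$
The solution is therefore repelling for every $\lambda>0$. By Theorem 3.4, Algorithm A converges to it linearly from every starting point in $C$.
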